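# Vision Transformers learn spatial structure from an optimal number of samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision Transformers (ViTs) are not told which patches of an image belong together, yet they find this out during training. Jelassi, Sander and Li named this phenomenon *patch association*. They proved that it occurs in a one-layer ViT when the $D$ patches, each of dimension $d$, are divided into $L$ hidden sets and the training set has size $\mathrm{poly}(d)$. This raises a question: how many samples does patch association really need? We answer it for their data distribution and architecture. With a suitable step size for the attention logits and an activation of large constant degree, gradient descent from random initialization succeeds with $D^{1+\epsilon}$ samples, however large $d$ is. If the logits are also clipped, $(1+o(1))L\log L$ samples suffice. No algorithm succeeds with $(1-o(1))L\log L$ samples, so the threshold is sharp, including its constant. In both cases the test error is smaller than any inverse polynomial in $D$.

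## 1 Introduction

A convolutional network is built with the knowledge that nearby patches should be processed together. A ViT [2] has to infer this from data, and therefore pays for it in samples. Jelassi, Sander and Li [1] introduced a model in which this cost can be studied. The patches are partitioned into hidden sets, one random set carries the label, and the rest of the image contains misleading copies of the feature.

Their main result [1, Theorem 4.2] states that gradient descent (GD) on $N=\mathrm{poly}(d)$ samples recovers the partition and reaches test error $o(1)$. The polynomial is not specified, and $d$ is itself a polynomial in $D$. Their proof couples the empirical trajectory to the population trajectory, so it needs enough samples for the two gradients to be close.

**Contributions.** We analyze the empirical trajectory directly, down to sample sizes at which some sets are seen only a constant number of times.

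- In Sections 2 and 3, we recall the problem and give our parametrization of GD.
- In Section 4, we prove that GD learns patch association from $D^{1+\epsilon}$ samples (Theorem 4.1). With clipped logits, $L(\log L+10\log\log L)$ samples suffice (Theorem 4.2). Neither bound depends on $d$, and the test error improves from $o(1)$ to $D^{-\omega(1)}$.
- In Section 5, we prove that every algorithm fails with $L(\log L-\log\log L)$ samples (Theorem 5.1).

**Notation.** Asymptotics are as $D\to\infty$, and all statements are for $D$ large enough. Implicit constants may depend on the fixed exponents of the problem, but never on the iteration. The notation $\tilde O(\cdot)$ hides a factor $C^{O(1)}$, where $C$ is the size of a set. This factor is always $D^{o(1)}$.

## Related work

**Positional attention.** The closest work is [1], and to our knowledge its sample bound has not been improved. Later papers analyze positional attention on the population loss, for sparse token selection [3], group-sparse classification [4], and teacher models that include convolution with average pooling [5]. In [4] the relevant group is the same for all inputs, and in [5] the learner observes the teacher's output at every position. Here the relevant set changes with the sample, and only a binary label is observed. Local attention also emerges in masked pretraining [6].

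**Finite samples.** Sample bounds are known for shallow ViTs on majority-vote data [7], and for few-step or staged training on factual recall [8] and language recognition [9]. These tasks do not involve recovering a partition of the positions.

**Techniques.** We follow [1] in dividing training into three events controlled by an induction hypothesis. Our potential argument is in the spirit of the perceptron mistake bound [10]. Tracking signal and noise separately is standard [11]. The threshold comes from the coupon collector problem [12]. The lower bound develops the unseen-set argument of [1, Theorem 5.2], which gives $D^{\Omega(1)}$, using the second moment method for planted subsets [13].

## 2 Recalling patch association

Both definitions in this section come from [1].

**Definition 2.1 (Data distribution).** Fix a unit vector $\mathbf w^*\in\mathbb R^d$ and a partition of $[D]$ into sets $\mathcal S_1,\dots,\mathcal S_L$ of size $C=D/L$. Draw a label $y\in\{\pm1\}$ and a *signal index* $\ell\in[L]$ uniformly. The patches are $\mathbf X_j=z_j\mathbf w^*+\boldsymbol\xi_j$, where:

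- for $j\in\mathcal S_\ell$, we set $z_j=y$;
- for $j\notin\mathcal S_\ell$, $z_j$ equals $1$, $-1$, $0$ with probabilities $q/2$, $q/2$, $1-q$;
- $\boldsymbol\xi_j\sim\mathcal N(0,(\mathbf I-\mathbf w^*\mathbf w^{*\top})/d)$.

All draws are independent. A patch outside $\mathcal S_\ell$ with $z_j\ne0$ is a *distractor*.

We write $i\sim j$ when $i$ and $j$ lie in the same set.

**Definition 2.2 (Patch association).** A matrix $\mathbf A\in\mathbb R^{D\times D}$ performs patch association if $\min_{j\sim i}A_{ij}>\max_{j\not\sim i}A_{ij}$ for every $i$.

## 3 Setting to learn patch association from few samples

**Assumption 1.** For a constant $\kappa\ge1$ and $\Lambda:=C^\kappa$,
$$C=D^{o(1)},\qquad \max(qD,\log^2D)\le\Lambda,\qquad d\ge D^5 .$$

This includes the choice $C=\mathrm{polylog}(D)$, $q=\mathrm{poly}(C)/D$ of [1]. There is no upper bound on $d$.

**Model.** We use the positional-attention ViT of [1]:
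$$F(\mathbf X)=\sum_{i=1}^D\sigma\Big(D\sum_{j=1}^DS_{ij}\langle\mathbf v,\mathbf X_j\rangle\Big),\qquad S_{ij}=\frac{e^{A_{ij}}}{\sum_re^{A_{ir}}},\qquad\sigma(x)=x^p+\nu x .$$
The vector $\mathbf v$ and the off-diagonal entries of $\mathbf A$ are trained. The objective $\widehat{\mathcal L}$ is the average of $\log(1+e^{-yF(\mathbf X)})$ over $N$ independent samples.

**Algorithm.** GD performs the simultaneous updates
$$\mathbf v\leftarrow\mathbf v-\eta\nabla_{\mathbf v}\widehat{\mathcal L},\qquad A_{ij}\leftarrow A_{ij}-\eta_A\,\partial_{A_{ij}}\widehat{\mathcal L}\quad(i\ne j).$$
*Clipped GD* then replaces each off-diagonal $A_{ij}$ by $\min(A_{ij},\log(\gamma b))$, with $\gamma$ and $b$ as below.

**Parametrization 3.1.** Fix $\theta\in(0,1/10]$ and an odd constant $p>\max(100\kappa,10/\theta)$. Put
$$b=D^\theta,\qquad\gamma=C^{-1/2},\qquad\lambda=C^{-1/3}.$$

1. The diagonal is $A_{ii}=\log b$. All trained coordinates are initialized independently from $\mathcal N(0,\omega_0^2)$, where $\omega_0\le\nu\le D^{-3p}$.
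2. The step sizes are any $0<\eta\le D^{-3p}$ and $\eta_A=\eta b^3D/\lambda^2$.
3. The number of iterations is any $T$ with $1/\nu\le\eta T\le D^{\log D}$.

Two hyperparameters differ from [1]. The diagonal is $\theta\log D$ instead of $\mathrm{polyloglog}(d)$. The logits have a larger step size, which is equivalent to keeping one step size and changing the softmax temperature. Its purpose is to let attention move before $\mathbf v$ can memorize the noise when $N\ll d$.

We take $p$ large, whereas [1] states its theorem for odd $p\ge3$. However, its bound on the non-signal rows [1, Lemma D.5] already requires $p>100$ and $C^p\gg qD$. Likewise, its coupling requires $d$ to exceed an unspecified power of $D$.

## 4 Learning spatial structure at the coupon collector threshold

We work under Assumption 1 and Parametrization 3.1. Our first result concerns GD without clipping.

**Theorem 4.1.** *Let $D^{1+3\theta}\le N\le\mathrm{poly}(D)$ and run GD for $T$ iterations. With probability $1-o(1)$ over the data and the initialization, the final model*

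1. *performs patch association;*
2. *generalizes: $\mathbb P[yF(\mathbf X)\le0]\le D^{-\omega(1)}$ for a fresh sample.*

Clipping brings the sample size down to the optimal value.

**Theorem 4.2.** *For clipped GD, both conclusions hold with probability $1-o(1)$ whenever*
$$L(\log L+10\log\log L)\le N\le\mathrm{poly}(D).$$

In both theorems, the failure probability is $D^{-\Omega(1)}$ once $N\ge(1+c)L\log L$ for a constant $c>0$. We sketch the argument here. Theorem 4.2 is proved in Appendices A–C and Theorem 4.1 in Appendix D.

**A budget for each set.** Let $u=b\langle\mathbf v,\mathbf w^*\rangle$ and $Y_{ij}=e^{-A_{ij}}$. In these coordinates, a sample with signal set $\mathcal S_\ell\ni i$ lowers all the $Y_{ij}$ with $j\in\mathcal S_\ell\setminus\{i\}$ by nearly the same amount. These entries start near $1$ and remain positive. The $n_\ell$ samples of a set therefore share a total budget of about $1$, and each can move an entry by only $O(1/n_\ell)$ over the whole of training.

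- **Event I.** The vector $\mathbf v$ picks up the feature while $\mathbf A$ barely moves.
- **Event II.** Each set spends its budget at a speed proportional to $n_\ell$. Two different sets rarely appear in the same sample; near the threshold this happens at most twice. If every $n_\ell\ge10$, entries between different sets stay above $1/2$, while entries within a set fall below $1/2$.
- **Event III.** Since the total budget is finite, the loss becomes small. This forces the output of every signal set to exceed the combined output of the distractors, on fresh samples as well.

**Main insights of the analysis.** The empirical gradient of an individual set never needs to concentrate, and different sets may be learned at very different times. The clip prevents one entry of a row from outgrowing the others. With $D^{1+3\theta}$ samples, the entries stay synchronized on their own and the clip is never reached.

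## 5 Fewer samples are not enough

The following bounds hold for all algorithms, regardless of architecture or running time.

**Theorem 5.1.** *Under Assumption 1, draw the partition uniformly at random. Consider any algorithm that receives $\mathbf w^*$ and $N$ samples.*

1. *If $N\le L(\log L-\log\log L)$, the probability that it outputs a matrix performing patch association is $o(1)$.*
2. *If $N\le L/2$ and $qD/C^2\to\infty$, its expected test error is at least $1/4-o(1)$.*

The proof is in Appendix E. Together with Theorem 4.2, this shows that the sample complexity of patch association is $L\log L+O(L\log\log L)$, and that a ViT attains it. When $qD\gg C^2$, the ViT is also within a logarithmic factor of optimal for classification alone.

## Conclusion, limitations and future works

We determined the sample complexity of patch association, with its leading constant, in the model of [1]. As in that paper, attention is purely positional and the logits are trained directly. Our theorems need a large activation degree and a tuned ratio of step sizes. They cover every sufficiently long polynomial training time, but not the limit $T\to\infty$. We have not shown that clipping is necessary to reach $L\log L$. Removing it, and treating overlapping sets, remain open.

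---

## A Notations and properties of the training set

Appendices A–D concern clipped GD under the hypotheses of Theorem 4.2. Since $F$ is odd, we replace $\mathbf X$ by $y\mathbf X$ and assume that all labels are $1$.

**Samples.** Sample $n$ has patches $\mathbf X_{nj}=z_{nj}\mathbf w^*+\boldsymbol\xi_{nj}$ and signal index $\ell(n)$. Put $k=N/L$ and $\zeta_n=\sum_{j\notin\mathcal S_{\ell(n)}}z_{nj}$. We also define:

- $I_\ell=\{n:\ell(n)=\ell\}$, $n_\ell=|I_\ell|$ and $\pi_n=1/n_{\ell(n)}$;
- $J_\ell$, the samples with $z_{nj}\ne0$ for some $j\in\mathcal S_\ell$;
- $Q_\ell$, the samples with at least two distractors in $\mathcal S_\ell$, and $\chi_\ell=\sum_{n\in Q_\ell}\pi_n$.

**Parameters.** Let $\mathbf v_\perp$ be the component of $\mathbf v$ orthogonal to $\mathbf w^*$. Put
$$u=b\langle\mathbf v,\mathbf w^*\rangle,\qquad\Xi=\max\Big\{\max_{n,j}b|\langle\mathbf v,\boldsymbol\xi_{nj}\rangle|,\ \Lambda b\|\mathbf v_\perp\|/\sqrt d\Big\},$$
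$$K_{ij}=e^{A_{ij}}/b,\qquad Y_{ij}=e^{-A_{ij}},\qquad R_i=\sum_je^{A_{ij}}.$$
Thus $K_{ii}=1$. For $i\ne j$, clipping enforces $K_{ij}\le\gamma$, that is, $Y_{ij}\ge Y_{\min}:=\sqrt C/b$.

**Error scales.** Put $\rho_0=1/N+D^{-3/2}$, $\rho=\sqrt b\,\rho_0$ and $\varepsilon=(\Lambda+D\rho)/b$. Since $N\ge L$, our choice of $p$ gives
$$\varepsilon=\tilde O(b^{-1/2}),\qquad\varepsilon^{p-1}\le D^{-4},\qquad\gamma^{p-1}\le\Lambda^{-49}.$$

**Lemma A.1.** *With probability $1-o(1)$, the following hold for all $\ell\ne\ell'$.*

- *(a) $\max(10,k/\log L)\le n_\ell\le10k$ and $|J_\ell|\le12\Lambda k$. In particular, $\sum_{n\in J_\ell}\pi_n\le\Lambda^2$.*
- *(b) Each sample has at most $8\Lambda$ distractors, and $O(1)$ in any one set.*
- *(c) $\sum_{n\in J_\ell\cap J_{\ell'}}\pi_n\le1/5$, $\chi_\ell\le1/10$, $|Q_\ell|=\tilde O(1+k/D)$ and $\sum_\ell|Q_\ell|\le k\sqrt D$.*
- *(d) $|\sum_n\min(\tau,\pi_n)\zeta_n|\le L\min(k\tau,1)$ for all $\tau\ge0$. In particular, $|\sum_n\zeta_n|\le N$.*
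- *(e) For each integer $|a|\le8\Lambda$, the number of $n\in I_\ell$ with $\zeta_n=a$ is within $\Lambda\sqrt k$ of $k\,\mathbb P[\zeta_1=a]$.*
- *(f) The noise vectors have squared norms at most $2$, and their pairwise inner products are at most $\Lambda/\sqrt d$ in absolute value. Initially, $|u|$, $\Xi$ and all off-diagonal $|A_{ij}|$ are at most $D\omega_0$.*

*Proof.* We use the Chernoff bound $\mathbb P[B\ge x]\le2^{-x}$, valid for a binomial variable $B$ and $x\ge6\,\mathbb EB$.

(a) The upper bounds follow from $\mathbb En_\ell=k$ and $\mathbb E|J_\ell|\le k(1+qD)$. Next,
$$\mathbb P[n_\ell\le9]\le10k^9e^{-(N-9)/L}=O(1/(L\log L)).$$
This proves the lower bound when $k\le10\log L$. Otherwise, use $\mathbb P[n_\ell<k/2]\le e^{-k/8}\le L^{-5/4}$.

(b) The first claim follows from the Chernoff bound. Some sample has $r$ distractors in one set with probability at most $NL(Cq)^r$, which is at most $1/D$ for a large constant $r$.

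(c) A sample lies in $J_\ell\cap J_{\ell'}$, or in $Q_\ell$, with probability $\tilde O(D^{-2})$. By the Chernoff bound, all these sets have size $\tilde O(1+k/D)$. If $k>D^{0.1}$, the first two claims follow from $\pi_n\le(\log L)/k$. If $k\le D^{0.1}$, then
$$\mathbb P[|J_\ell\cap J_{\ell'}|\ge3]=\tilde O(D^{-2.7}),\qquad\mathbb P[|Q_\ell|\ge2]=\tilde O(D^{-1.8}),$$
and they follow from a union bound and $\pi_n\le1/10$. The last claim is Markov's inequality, since $\mathbb E\sum_\ell|Q_\ell|=\tilde O(k)$.

(d) Condition on the signal indices and order the samples by decreasing $\pi_n$. The $\zeta_n$ are independent and centered, with variance at most $\Lambda$. By Kolmogorov's inequality, all partial sums are at most $N/\log L$ in absolute value, except with probability $\Lambda\log^2L/N$. Summation by parts then bounds the weighted sum by $(N/\log L)\min(\tau,(\log L)/k)$.

Item (e) is Bernstein's inequality, and (f) follows from Gaussian tail bounds, each with a union bound. ∎

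Every failure probability above is $D^{-\Omega(1)}$ when $k\ge(1+c)\log L$. We condition on the event of Lemma A.1. The analysis of training is now deterministic.

## B Gradients

Put $H_{ni}=D\sum_jS_{ij}\langle\mathbf v,\mathbf X_{nj}\rangle$, $F_n=\sum_i\sigma(H_{ni})$, $w_n=1/(1+e^{F_n})$ and $\bar w=\frac1N\sum_nw_n$. Before clipping, one step makes the changes
$$b\,\Delta\mathbf v=\frac{\eta b^2}N\sum_{n,j}w_nc_{nj}\mathbf X_{nj},\qquad c_{nj}:=\sum_i\frac D{R_i}K_{ij}\,\sigma'(H_{ni}),\tag{1}$$
$$\Delta A_{ij}=e^{A_{ij}}\frac{\eta_A}{bN}\frac D{R_i}\sum_nw_n\sigma'(H_{ni})\Big(b\langle\mathbf v,\mathbf X_{nj}\rangle-\frac bDH_{ni}\Big).\tag{2}$$
The leading terms are expressed through
$$h_{ni}=\sum_{j\sim i}K_{ij}z_{nj},\quad f_n=\sum_ih_{ni}^p,\quad h_i=\sum_{j\sim i}K_{ij}\in[1,2\sqrt C],\quad s_\ell=\sum_{i\in\mathcal S_\ell}h_i^p\ge C.$$
On the signal set of sample $n$, we have $h_{ni}=h_i$. Elsewhere $h_{ni}=z_{ni}+O(\gamma)$, by Lemma A.1(b).

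Call an iterate *regular* if
$$|u|\le C^{-1/16},\qquad\Xi\le\rho|u|+2D\omega_0,\qquad\max_{i\not\sim j}|Y_{ij}-1|\le\tfrac12,\qquad\max_i|R_i-D|\le\sqrt D.$$
In particular, a regular iterate has $|u|^p\le\Lambda^{-6}$.

**Lemma B.1.** *At a regular iterate,*
$$H_{ni}=uh_{ni}+O(\varepsilon|u|+D^2\omega_0),\tag{3}$$
$$\sigma'(H_{ni})=\nu(1+O(D^{-4}))+pu^{p-1}(h_{ni}+O(\varepsilon))^{p-1},\tag{4}$$
$$F_n=u^pf_n+\tilde O(\varepsilon),\qquad f_n=s_{\ell(n)}+\zeta_n+O(1+\#\{\ell:n\in Q_\ell\}),\tag{5}$$
$$\Delta u=\frac{\eta b^2}N\sum_nw_n\Big[pu^{p-1}(f_n+\tilde O(\varepsilon))+\nu\sum_{i,j}(1+O(D^{-1/2}))K_{ij}z_{nj}\Big].\tag{6}$$
*Moreover, with $\mu=\nu D/b+pu^{p-1}$, one step changes $b\langle\mathbf v,\boldsymbol\xi_{nj}\rangle$ by at most*
$$\tilde O(\eta b^2\mu)\,(w_n/N+D^{-3/2}\bar w).\tag{7}$$
*The same bound without the term $w_n/N$ holds for $\Lambda b\|\mathbf v_\perp\|/\sqrt d$.*

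*Proof.* We have
$$H_{ni}=\frac D{R_i}\sum_jK_{ij}\big(uz_{nj}+b\langle\mathbf v,\boldsymbol\xi_{nj}\rangle\big).$$
At most $9\Lambda$ of the $z_{nj}$ are nonzero, and $K_{ij}\le2/b$ for $i\not\sim j$. Hence $\frac D{R_i}\sum_jK_{ij}z_{nj}=h_{ni}+O(\varepsilon)$. The noise contributes at most $D\Xi/b$. This proves (3).

If $|u|\ge D^3\omega_0$, then (4) follows from (3). Otherwise, both $|H_{ni}|$ and $|uh_{ni}|$ are at most $D^4\omega_0$. Their $(p-1)$-th powers are then at most $\nu D^{-4}$, and (4) holds again.

For each $n$, at most $9\Lambda C$ of the $h_{ni}$ are nonzero, and each is $\tilde O(1)$. Together with $\varepsilon^{p-1}\le D^{-4}$, this gives (6) and the first part of (5). A set whose only distractor is $j$ contributes $z_{nj}+O(C\gamma^p)$ to $f_n$, and a set with several distractors contributes $O(1)$. This gives the second part of (5).

Finally, (4) and $\sum_iK_{ij}\le C+2D/b$ give $0\le c_{nj}\le\tilde O(\mu)$. The remaining claims follow from (1), Lemma A.1(f) and $D/\sqrt d\le D^{-3/2}$. ∎

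## C Learning process with clipping

### C.1 Event I: the value vector picks up the feature

Let $t_1$ be the first time at which $u\ge1/D$.

**Lemma C.1.** *All iterates up to $t_1$ are regular, and $t_1\le1/(2\eta\nu)$. At time $t_1$,*
$$u\le2/D,\qquad\max_{i\ne j}|A_{ij}|=\tilde O(1/D),\qquad\Xi\le D\omega_0+\tilde O(\rho_0/D).$$

*Proof.* Suppose that all iterates up to some $t<t_1$ are regular, with $u\ge-D\omega_0$ and $|A_{ij}|\le D^{-1/2}$ off the diagonal. At these iterates,
$$f_n=C+\zeta_n+\tilde O(1/b),\qquad\sum_iK_{ij}=(1+O(D^{-1/2}))D/b,\qquad w_n=\tfrac12+\tilde O(\varepsilon).$$
By (6) and Lemma A.1(d),
$$\Delta u=\tfrac12\eta b^2\mu\Big(C+\frac1N\sum_n\zeta_n+o(1)\Big)\in[\eta b^2\mu,\ 1/D].$$
Now (7) gives $\Delta\Xi\le\tilde O(\rho_0)\Delta u$, and (2) gives $|\Delta A_{ij}|=\tilde O(\eta_A\mu/(bD))=\tilde O(\Delta u)$.

Summing, at time $t+1$ we have $\Xi\le D\omega_0+\tilde O(\rho_0)(|u|+D\omega_0)$ and $|A_{ij}|=\tilde O(1/D)$. Hence $|R_i-D|\le b+\tilde O(1)$, and the induction continues. Since $\Delta u\ge\eta\nu D$, the bound on $t_1$ follows. ∎

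### C.2 Induction hypothesis

For each step from $t_1$ on, define
$$\Delta\tau=\frac{\eta_Apu^p}{2bN},\qquad\delta_n=2w_n\Delta\tau,\qquad\bar\delta_\ell=\sum_{n\in I_\ell}\delta_n.$$
We write $\Sigma[\cdot]$ for the sum over the steps from $t_1$ to the current time, and $\Sigma_{t'}[\cdot]$ for the sum starting at $t'$. Put
$$\tau=\Sigma[\Delta\tau],\qquad\phi=\min(k\tau,1),\qquad W_n=\Sigma[\delta_n],\qquad\bar W_\ell=\Sigma[\bar\delta_\ell].$$

**Induction hypothesis C.1.** *The iterate is regular, $u\ge(D^{-2}+\lambda^2\phi/6)^{1/2}$, and $W_n\le1.1\pi_n$ for all $n$.*

It holds at $t_1$ by Lemma C.1. In Sections C.2–C.4, we assume it at all times in $[t_1,t]$, where $t<T$, and prove it at $t+1$. At each of these steps,
$$\sum_n\delta_n\le2N\Delta\tau\le\eta D^2.$$
Since $\pi_n\ge1/N$, we already know that $W_n\le1.2\pi_n$ at time $t+1$.

**Lemma C.2.** *At each of these steps, the following hold.*

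1. *$\delta_n=(1+O(\Lambda^{-5}))\pi_n\bar\delta_{\ell(n)}$. Also $\delta_n\le(1+O(\Lambda^{-5}))\Delta\tau$, with a matching lower bound if $s_{\ell(n)}\le2C$.*
2. *$|\Delta u|\le u/D$ and $\Delta(u^2)=\frac{2\lambda^2}D\sum_n\delta_n(f_n+o(1))$.*
3. *For $i\ne j$, the entry $Y_{ij}$ becomes $\max(Y_{\min},Y_{ij}-G_{ij})$, where $|G_{ij}|\le Y_{ij}/D$ and*
$$G_{ij}=\sum_n\delta_ng_{ni}\big(z_{nj}+\tilde O(b/D)\big),\qquad g_{ni}:=\frac D{R_i}\frac{\sigma'(H_{ni})}{pu^{p-1}}\ge0.\tag{8}$$
4. *For distinct $i,j\in\mathcal S_\ell$, we have $G_{ij}=P_i+E_{ij}$, where $P_i=(1+O(\varepsilon))\bar\delta_\ell h_i^{p-1}$ does not depend on $j$, and*
$$|E_{ij}|\le O(K_{ij}^{p-1}+D^{-1/2})\sum_{n\in J_\ell}\delta_n+1.1\sum_{n\in Q_\ell}\delta_n|z_{nj}|+O(D^{-4})\sum_n\delta_n.\tag{9}$$

*Proof.* By (5) and Lemma A.1(b),
$$F_n=u^ps_{\ell(n)}+O(\Lambda^{-5}),\qquad w_n=\frac{1+O(\Lambda^{-5})}{1+\exp(u^ps_{\ell(n)})}.\tag{10}$$
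This proves item 1.

Since $u\ge1/D$, the $\nu$-term in (6) is negligible, so $\Delta u=\frac{\lambda^2}{Du}\sum_n\delta_n(f_n+o(1))$. This is $\tilde O(\eta D^2)$, and item 2 follows.

Write (2) as $\Delta A_{ij}=G^0_{ij}/Y_{ij}$. Then $G^0_{ij}$ has the form (8), because $\Xi/u=\tilde O(b/D)$ and $H_{ni}/u=\tilde O(1)$. Also $|G^0_{ij}|/Y_{ij}\le D^{-2}$. The unclipped new value is therefore
$$Y_{ij}e^{-G^0_{ij}/Y_{ij}}=Y_{ij}-(1+O(D^{-2}))G^0_{ij}.$$
This proves item 3.

For $i\in\mathcal S_\ell$, equation (4) gives
$$g_{ni}=(1+O(\varepsilon))h_i^{p-1}\ \ (n\in I_\ell),\qquad g_{ni}\le1+o(1)\ \ (n\in J_\ell\setminus I_\ell),\qquad g_{ni}=O(D^{-4})\ \ (n\notin J_\ell).\tag{11}$$
If $j\ne i$ is the only distractor of sample $n$ in $\mathcal S_\ell$, then $|h_{ni}|=K_{ij}$, so $g_{ni}=O(K_{ij}^{p-1}+D^{-4})$. Item 4 follows with $P_i=\sum_{n\in I_\ell}\delta_ng_{ni}$. ∎

Sum (9) over time, using $W_n\le1.2\pi_n$ and Lemma A.1(a)–(c). Writing $\operatorname{avg}_j$ for the average over $j\in\mathcal S_\ell\setminus\{i\}$, we get
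$$\Sigma[|E_{ij}|]\le\Lambda^{-4}+1.5\chi_\ell\le0.16,\qquad\operatorname{avg}_j\Sigma[|E_{ij}|]\le\Lambda^{-4}+O(\chi_\ell/C).\tag{12}$$

### C.3 Event II: each set spends its budget

Call $\mathcal S_\ell$ *awake* from the first time at which $K_{ij}\ge b^{-1/2}$ for some distinct $i,j\in\mathcal S_\ell$. Call a step *saturated* for row $i$ if $h_i\ge\sqrt C/5$ at its start.

**Lemma C.3.** *If $\mathcal S_\ell$ is awake, then $\bar W_\ell\ge1-2\Lambda^{-4}-1.5\chi_\ell\ge0.8$. For each row $i$, the sum of $P_i$ over saturated steps is at most $1/D$.*

*Proof.* Before the set wakes, $h_i=1+\tilde O(b^{-1/2})$, so $s_\ell\le2C$ and $P_i=(1+O(\Lambda^{-5}))\bar\delta_\ell$. When it wakes, some $Y_{ij}$ has fallen from $1+\tilde O(1/D)$ to at most $b^{-1/2}$. Each step lowers this entry by at most $P_i+|E_{ij}|$, so (12) gives the first claim.

At a saturated step, the set containing $i$ is awake. Since $\bar W_\ell\le(10+o(1))k\tau$, we get $\phi\ge1/15$, and hence $u\ge\lambda/10$. Therefore
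$$u^ps_\ell\ge(C^{1/6}/50)^p\ge\Lambda^2.$$
By (10), $P_i\le\tilde O(\eta D^2)e^{-\Lambda^2}$. The second claim follows from $\eta T\le e^\Lambda$. ∎

The next lemma is the budget inequality described in Section 4.

**Lemma C.4.** *For $i\in\mathcal S_\ell$ and any starting time $t'\ge t_1$,*
$$\max\Big\{\tfrac12\Sigma_{t'}[P_i],\ (1-O(\varepsilon))\Sigma_{t'}[\bar\delta_\ell]\Big\}\le\operatorname{avg}_j\Big(Y_{ij}^{(t')}+\Sigma_{t'}[|E_{ij}|]\Big)+\frac2D.\tag{13}$$
*Consequently, for $n\in I_\ell$,*
$$\Sigma[P_i]\le2+o(1),\qquad W_n\le(1+o(1))\pi_n,\qquad W_n=\big(1+O(\Lambda^{-4}+\chi_\ell)\big)\min(\tau,\pi_n).\tag{14}$$

*Proof.* Fix a step, and let $x$ be the fraction of the entries $j\in\mathcal S_\ell\setminus\{i\}$ of row $i$ that are clipped in it. A clipped $Y_{ij}$ does not increase. Hence $\operatorname{avg}_jY_{ij}$ decreases by at least $(1-x)P_i-\operatorname{avg}_j|E_{ij}|$.

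Since $|G_{ij}|\le Y_{ij}/D$, a clipped entry had $K_{ij}\ge\gamma/2$ before the step. Thus
$$h_i\ge1+x(C-1)\gamma/2\ge1+2x.$$
If the step is not saturated, the first inequality forces $x\le1/2$. Then $(1-x)h_i\ge(1-x)(1+2x)\ge1$, and so
$$(1-x)P_i\ge\max\{P_i/2,\ (1-O(\varepsilon))\bar\delta_\ell\}.$$
Sum over the steps, use $Y_{ij}>0$, and bound the saturated steps by Lemma C.3. This proves (13).

Taking $t'=t_1$ and using (12) gives $\Sigma[P_i]\le2+o(1)$ and $\bar W_\ell\le1+O(\Lambda^{-4}+\chi_\ell/C)$. With Lemma C.2(1), this proves all the upper bounds in (14). For the lower bound, apply Lemma C.3 if the set is awake. Otherwise $s_\ell\le2C$ at all steps so far, and $W_n\ge(1-O(\Lambda^{-5}))\tau$. ∎

### C.4 Proof of the induction hypothesis

All sums now run up to time $t+1$. The required bound on $W_n$ is part of (14).

**Entries between different sets.** Let $i\in\mathcal S_\ell$. By (11), (14) and Lemma C.2(1), the sum $\Sigma[\delta_ng_{ni}]$ is at most $2.1\pi_n$ for $n\in J_\ell$, and is $O(D^{-4})\pi_n$ otherwise. In particular, $\sum_n\Sigma[\delta_ng_{ni}]=O(\Lambda^2)$.

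For $j\in\mathcal S_{\ell'}$ with $\ell'\ne\ell$, equation (8) and Lemma A.1(c) give
$$\Sigma[|G_{ij}|]\le2.1\sum_{n\in J_\ell\cap J_{\ell'}}\pi_n+o(1)\le0.42+o(1).$$
Hence $|Y_{ij}-1|\le1/2$. Summing (8) over $j$ also gives $\sum_j\Sigma[|G_{ij}|]=\tilde O(b)$. Therefore
$$|R_i-D|\le Cb+2\sum_{j\not\sim i}|Y_{ij}-1|=\tilde O(b)\le\sqrt D.$$

**The signal coefficient.** By Lemma C.2(2) and (5),
$$u^2-(u^{(t_1)})^2=\frac{2\lambda^2}D\Big(\sum_\ell\Sigma[\bar\delta_\ell s_\ell]+\sum_nW_n\zeta_n+O\Big(\sum_nW_n+\sum_\ell\sum_{n\in Q_\ell}W_n\Big)\Big).\tag{15}$$
Lemma A.1 gives $\sum_\ell\chi_\ell\le\sqrt D\log L$ and
$$\frac{n_\ell}{10k}\phi\le\sum_{n\in I_\ell}\min(\tau,\pi_n)\le10\phi.$$
Combining these with (14) and Lemma A.1(d), we obtain
$$\big(\tfrac1{10}-o(1)\big)L\phi\le\sum_nW_n=O(L\phi),$$
$$\Big|\sum_nW_n\zeta_n\Big|\le L\phi+O(\Lambda\phi)\sum_\ell(\Lambda^{-4}+\chi_\ell)=O(L\phi).$$
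Also $W_n=O(\phi(\log L)/k)$, so the last double sum in (15) is $O(\phi\sqrt D\log L)$. All terms of (15) after the first are thus $O(L\phi)=o(D\phi)$.

The first term is at least $(\frac1{10}-o(1))D\phi$, since $s_\ell\ge C$. It is at most $6D\sqrt C$, since $h_i\le2\sqrt C$ and $\Sigma[\bar\delta_\ell h_i^{p-1}]\le3$. Hence
$$D^{-2}+\lambda^2\phi/6\le u^2\le13\lambda^2\sqrt C\le C^{-1/8}.$$
Moreover, $u$ stays positive because $|\Delta u|\le u/D$.

**The noise.** The bound (7) now reads
$$\frac{\tilde O(1)}{Du}\Big(\delta_n+D^{-3/2}\sum_{n'}\delta_{n'}\Big).$$
At a step with $k\tau<1$, this is at most $\tilde O(\rho_0)k\Delta\tau/u$. Since $k\Delta\tau\le D^{-2}$, we have $u^2\ge\lambda^2k(\tau+\Delta\tau)/6$ at such a step. Comparison with $\int x^{-1/2}dx$ shows that these steps contribute $\tilde O(\rho_0)\sqrt\phi$ in total.

At the other steps, $\phi=1$ and $1/u=\tilde O(1)$. They contribute $\tilde O((\pi_n+D^{-3/2}L)/D)=\tilde O(\rho_0)$ in total. Together with Lemma C.1 and the lower bound on $u$ just proved, this gives
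$$\Xi\le D\omega_0+\tilde O(\rho_0)(1/D+\sqrt\phi)\le D\omega_0+\rho u.$$

The induction is complete. All the estimates above therefore hold up to time $T$. ∎

### C.5 Event III: the loss becomes small

**Lemma C.5.** *At time $T$, we have $u^ps_\ell\ge1$ for every $\ell$.*

*Proof.* We first show that the loss never increases. In the variables $(\mathbf v,\sqrt{\eta/\eta_A}\,\mathbf A)$, the algorithm is projected GD on a convex set, with step size $\eta$. Note that $\sqrt{\eta_A/\eta}\le D$.

On the segment between two consecutive iterates, regularity gives $|\langle\mathbf v,\mathbf X_{nj}\rangle|\le1$. Along this segment, parametrized by arc length, $H_{ni}$ and its first two derivatives are $O(D)$, $O(D^2)$ and $O(D^3)$. The second derivative of $\widehat{\mathcal L}$ is therefore $O(D^{2p+4})\le1/\eta$. For a projected step of length $r$, the first-order change in the loss is at most $-r^2/\eta$, and the remainder is at most $r^2/(2\eta)$. So the loss does not increase.

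Next, $\sum_nW_n\le1.1L$, while each step after $t_1$ has $\sum_n\delta_n\ge\eta D^{1-p}\bar w$. There are at least $1/(2\eta\nu)$ such steps, so $\bar w\le D^{-p}$ at one of them.

By (10), $F_n\ge-1$, which implies $\bar w\le\widehat{\mathcal L}\le4\bar w$. Hence $\bar w\le4D^{-p}$ at time $T$. Since $n_\ell\ge N/(L\log L)$, each $I_\ell$ contains a sample with $w_n=o(1)$. The claim follows from (10). ∎

### C.6 Proof of Theorem 4.2

**Patch association.** By Lemma C.5, $s_\ell\ge\Lambda^6>2C$, so every set is awake. Lemma C.3 then gives $\Sigma[P_i]\ge0.8-o(1)$ for every row. Since $P_i\ge0$, induction over the steps shows that, for distinct $i\sim j$,
$$Y_{ij}^{(T)}\le\max\big(Y_{\min},\ Y_{ij}^{(t_1)}-\Sigma[P_i]\big)+\Sigma[|E_{ij}|]\le0.36+o(1).$$
Also $Y_{ii}=1/b$, whereas $Y_{ij}^{(T)}\ge1/2$ for $i\not\sim j$. This is patch association.

**Generalization.** Consider a fresh sample, multiplied by its label, with signal index $\ell$. Except with probability
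$$2^{-8\Lambda}+L(Cq)^{\sqrt C}+2De^{-\Lambda^2/2}=D^{-\omega(1)},$$
it has at most $8\Lambda$ distractors, has at most $\sqrt C$ in each set, and satisfies $b|\langle\mathbf v,\boldsymbol\xi_j\rangle|\le\Xi$ for all $j$.

The proofs of (3) and of the first part of (5) then apply to it. Outside its signal set, at most $8\Lambda C$ of the sums $\sum_{j\sim i}K_{ij}z_j$ are nonzero, and each has absolute value at most $2$. By Lemma C.5,
$$F(\mathbf X)\ge u^ps_\ell-O(u^p\Lambda C)-\tilde O(\varepsilon)\ge1-o(1)>0.\qquad∎$$

## D From clipped to plain gradient descent

Theorem 4.1 follows from Theorem 4.2 and the next lemma, which shows that the two algorithms have the same trajectory.

**Lemma D.1.** *If $N\ge Db^3$, no entry is clipped up to time $T$.*

*Proof.* We now have $k\ge b^3$, $\varepsilon\le2\Lambda/b$, $|Q_\ell|\le k/b^2$ and $\chi_\ell\le b^{-2}$. By Appendix C, only entries within a set can be clipped, and only after $t_1$. Throughout this proof, $i\sim j$ and $i\ne j$. We first show that
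$$\Sigma[|E_{ij}|]=o(1/b).\tag{16}$$

Let $M=\max K_{ij}$ over all such pairs. Let $t_2$ be the first time at which $M\ge\Lambda^{-2}$. If this does not happen before $T$, no entry is ever clipped, so assume $t_2<T$.

**Before $t_2$, the entries are synchronized.** We have $M\ge1/(2b)$ at $t_1$, and the following estimates show inductively that $M$ increases on $[t_1,t_2]$.

By (3), $H_{ni}=u(z_{ni}+O(\Lambda M))$, and $H_{ni}=O(\varepsilon u)$ for all but $9\Lambda C$ rows. Since $u^p\le\Lambda^{-6}$, it follows that $F_n=u^p(C+\zeta_n)+O(M)$. Lemma A.1(e) and $\Lambda^2/\sqrt k=O(M)$ now give, for every $\ell$,
$$\bar\delta_\ell=(1+O(M))\hat\delta,\qquad\hat\delta:=2k\Delta\tau\sum_{|a|\le8\Lambda}\frac{\mathbb P[\zeta_1=a]}{1+e^{u^p(C+a)}}=(1+o(1))k\Delta\tau.$$
By Lemma C.2(4),
$$|E_{ij}|=O(\Lambda M^{p-1}+b^{-2})\hat\delta,\qquad G_{ij}=(1+O(\Lambda M))\hat\delta\ge\hat\delta/2.\tag{17}$$

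No entry is clipped in these steps. The smallest entry $Y_*=1/(bM)$ therefore falls by at least $\hat\delta/2$ per step, so $M\hat\delta\le-\frac2b\Delta\log Y_*$. Summing,
$$\sum_{t_1\le t<t_2}M\hat\delta=O((\log b)/b)=O(\Lambda/b).$$
Since $1/(2b)\le M\le\Lambda^{-2}$, the first bound in (17) shows that these steps contribute $o(1/b)$ to $\Sigma[|E_{ij}|]$. The second shows that any two entries differ by $O(\Lambda^2/b)$ at time $t_2$. At that time $Y_*\le\Lambda^2/b$, so all $Y_{ij}^{(t_2)}=O(\Lambda^2/b)$.

**After $t_2$, little budget remains.** Let $V=\max_\ell\Sigma_{t_2}[\bar\delta_\ell]$. By (9), Lemma C.2(1) and Lemma A.1(a),
$$\Sigma_{t_2}[|E_{ij}|]\le\Lambda^{-4}V.$$
Applying (13) with $t'=t_2$ gives $V\le O(\Lambda^2/b)+O(\Lambda^{-4})V$. Hence $V=O(\Lambda^2/b)$, and (16) follows.

**The clip is not reached.** Fix a row $i$ and put $Z_i=1-\Sigma[P_i]$, which is nonincreasing in time. By (16), the unclipped values of all the $Y_{ij}$ equal $Z_i+o(1/b)$, up to and including the first step at which this row is clipped.

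Once $Z_i\le2Y_{\min}$, all these entries have $K_{ij}\ge\gamma/3$, so every further step is saturated. The step that crosses $2Y_{\min}$ has $P_i=\tilde O(\eta D^2)\le1/D$. By Lemma C.3, the later steps add at most $1/D$. Thus the unclipped values stay above
$$2Y_{\min}-2/D-o(1/b)>Y_{\min},$$
and there is no first clipped step. ∎

## E Proof of the lower bounds

**Proof of Theorem 5.1(1).** Reveal to the algorithm the signal indices of the training samples and the corresponding sets. The likelihood of the data depends on the partition only through these sets. The remaining patches are therefore still partitioned uniformly into the $U$ unseen sets.

We have $\mathbb EU=L(1-1/L)^N\ge(1-o(1))\log L$. The events that different sets are unseen are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, $U\ge2$ with probability $1-o(1)$.

On this event, at least $\frac12\binom{2C}C\to\infty$ unlabeled partitions are equally likely. A given matrix performs patch association for at most one of them. ∎

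**Proof of Theorem 5.1(2).** Reveal $\lfloor L/2\rfloor$ sets, including all the training signal sets. With probability at least $1/2$, independently of its label, the test sample has an unrevealed signal set. Conditionally on this event, on the revealed sets and on the training data, that signal set is a uniform $C$-subset of the $D'\ge D/2$ remaining patches.

Let $\mathbb P_\pm$ be the resulting law of $(z_j)_j$ given $y=\pm1$. Let $\mathbb P_0$ be its law when there is no signal set. For independent uniform $C$-subsets $S,S'$ of the remaining patches,
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_\pm}{d\mathbb P_0}\Big)^2\Big]=\mathbb E\big[(2/q)^{|S\cap S'|}\big]\le\sum_{r=0}^C\binom Cr\Big(\frac C{D'}\Big)^r\Big(\frac2q\Big)^r\le e^{4C^2/(qD)}=1+o(1).$$
By Cauchy–Schwarz, both $\mathbb P_+$ and $\mathbb P_-$ are within total variation $o(1)$ of $\mathbb P_0$. The noise vectors are independent of the label, so every classifier has conditional error at least $1/2-o(1)$. Its overall error is therefore at least $1/4-o(1)$. ∎
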